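\documentclass[letterpaper, 11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{Learning Restricted Boltzmann Machines\\ with Changing External Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the structure of a locally consistent Restricted Boltzmann Machine (RBM) can be learned when an adversary keeps changing the external fields of its observed and latent nodes. With one sample per setting of the fields this is impossible. We show that two samples per setting suffice: for $n$ observed nodes, a deterministic algorithm recovers every two-hop neighborhood from $O(\log n)$ pairs in nearly quadratic time. For constant width, two-hop degree $d$ and minimum weight $\alpha$, it uses $2^{O(d)}\alpha^{-4}\log n$ pairs. We also prove that $2^{\Omega(d)}\alpha^{-4}\log n$ pairs are necessary for $\alpha\le d^{-3}$, even on models that need only $\mathrm{poly}(1/\alpha)\log n$ samples when the fields are fixed. Without local consistency, even three samples per setting do not determine the structure.

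Our main tool is a concentration inequality for two samples that are softly conditioned to agree. It is linear in the law of the pair, so it survives arbitrary mixing over the fields.
\end{abstract}

\section{Introduction}
Algorithms for learning graphical models usually assume that all samples come from one distribution. Often only the interactions are stable. The neurons in a recording keep their wiring while the stimulus changes, and the subjects of a study share a mechanism while each has a different baseline. In the language of spin systems, the couplings stay fixed and the external fields move. Pooling such samples creates dependencies that have nothing to do with the graph.

We study this problem for Restricted Boltzmann Machines (RBMs). An RBM has observed variables $X\in\{\pm1\}^n$ and latent variables $Y\in\{\pm1\}^m$, with law
\[
\Pr[X=x,Y=y]\propto\exp(x^TJy+h^Tx+g^Ty).
\]
It is \emph{locally consistent} if no column of $J$ has entries of both signs. Goel \cite{goel} showed that the structure of such a model can be learned in nearly quadratic time for any fixed bounded fields $h,g$. Her proof takes two independent copies of the model and passes to their sum and difference, after which the fields act only on the sum. In that proof the second copy is a device of the analysis. It suggests a question about data:

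\begin{quote}
\emph{Can a locally consistent RBM be learned efficiently if its fields, both observed and latent, are reset arbitrarily after every two samples?}
\end{quote}

The latent fields are the main obstacle. Changing $h$ alters only the linear terms of the log-density of $X$. Changing $g$ alters its interactions of every order. Two samples are also far too few to estimate the distribution that produced them.

\paragraph{Our Results.}
We answer the question affirmatively. Let $\pi$ be a probability vector on the observed nodes, and weight each pair of samples by $e^{-T\cdot\mathrm{dist}}$, where $\mathrm{dist}$ is their $\pi$-weighted Hamming distance. We call the weighted mean of $(X_u-X'_u)(X_v-X'_v)/4$ the \emph{paired covariance} of $u$ and $v$. Our key structural property is the following.

\begin{lemma}[Informal version of Lemmas \ref{lem:pos} and \ref{lem:key}]
There is a $T$ independent of $n$ such that the following holds for every $\pi$ and every sequence of fields. Unless some undiscovered two-hop neighbor of $u$ has $\pi$-mass above $1/T$, a fixed average of the paired covariances of these neighbors with $u$ is at least twice the $\pi$-average over all nodes.
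\end{lemma}

Thus reweighting nodes by their paired covariance moves mass onto a true neighbor. To state the resulting guarantee, let $\alpha$ be a lower bound on the magnitude of the non-zero weights. Let the width $\lambda$ bound the total absolute weight and field at each node, and let $d\le\lambda^2/\alpha^2$ bound the two-hop degree. Put $\tau=\alpha^2/(2\cosh^6\lambda)$.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Suppose that an adaptive adversary chooses new fields for every pair of samples. All two-hop neighborhoods of a locally consistent RBM can be recovered from
\[
e^{O(T)}\,\tau^{-2}\log n\ \text{ pairs},\qquad T=O\big(d\cdot\min\{\cosh^6\lambda,\ d\log(1/\tau)\}\big),
\]
in time $O_{\alpha,\lambda}(n^2\log^2n)$.
\end{theorem}

The bound is singly exponential in a polynomial of the parameters. For comparison, the bound in \cite{goel}, which needs fixed fields, is exponential in $\alpha^{-4}e^{24\lambda}$. For constant $\lambda$ our bound is $2^{O(d)}\alpha^{-4}\log n$, and this is optimal up to the constant in the exponent.

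\begin{theorem}[Informal version of Theorem \ref{thm:lower}]
For $\lambda=1$ and $\alpha\le d^{-3}$, every algorithm needs $2^{\Omega(d)}\alpha^{-4}\log n$ pairs, even if all latent nodes have degree at most two.
\end{theorem}

With fixed fields and $\alpha=d^{-3}$, the same models can be learned from $\mathrm{poly}(d)\log n$ samples. The exponential is therefore the price of the changing fields. We also show that one sample per setting is never enough, and that without local consistency the number of samples per setting needed to identify conditional dependence is exactly four.

\paragraph{Our Techniques.}
The greedy algorithms of \cite{bresler,goel} condition on one more node at each step and stop because the entropy of $X_u$ is finite. With pairs, the substitute for conditioning on a node is to require that the two samples agree on it. This favors the settings of the fields under which agreement is likely. Each step thus changes the mixture being examined, and the entropy argument no longer applies.

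We replace it by an inequality that holds separately for each setting of the fields: under the weight $e^{-T\cdot\mathrm{dist}}$, the $\pi$-averages of the two samples differ by $O(T^{-1/2})$, with sub-Gaussian tails. Its proof is a tensorized computation with $2\times2$ matrices. Together with the FKG inequality, or with the cluster representation of the difference of the samples, it gives the structural property. Multiplicative weights then produces a short list that contains a new neighbor. For the lower bound, we correlate the latent fields along many paths from $u$ to $v$ so as to imitate an edge $uv$. A telescoping sum makes the imitation exponentially accurate.

\paragraph{Related Work.}
For identically distributed samples, Ising models can be learned efficiently \cite{bresler,km}. Bresler, Koehler and Moitra \cite{bkm} showed that general RBMs are as hard to learn as noisy parities. They also learned ferromagnetic RBMs with non-negative fields from singly exponentially many samples. Goel \cite{goel} removed the sign condition on the fields, and \cite{bb,gkk} treat weights of arbitrary sign with larger exponents of $n$. In the supervised RBMs of \cite{gkk} the latent fields take two values, selected by an observed label.

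Nuisance parameters that change with every group of samples go back to Neyman and Scott \cite{ns}, and removing them by conditioning within the group is classical \cite{chamberlain}. The closest work on graphical models is that of Tan, Ning, Witten and Liu \cite{tan}, extended in \cite{jin}. They use replicates to remove subject-specific terms from pairwise models whose interactions are shared by all subjects. In an RBM this idea removes $h$ but not $g$. Sood and Shah \cite{ss} learn two-component mixtures that likewise share their interactions. In our setting the number of components is unbounded, and the interactions among the observed variables differ between components.

Our concentration inequality is a relative of the pinning lemma \cite{montanari,rt} and its Gaussian version \cite{eldan,em}. Those results weight a pinned configuration by its probability, whereas agreement weights it by the square of its probability. Li \cite{li} meets the same change of weights for a particular spin glass posterior. The sum and difference variables come from \cite{percus,sylvester}. Comparing a Lipschitz function with a linear one through FKG follows Newman \cite{newman}, and finding a small hidden set by reweighting follows Clarkson \cite{clarkson}; see also \cite{ahk}.

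\section{Preliminaries}
Let $G$ be the bipartite graph on $V_{obs}\cup V_{lat}$ whose edges are the non-zero entries of $J$.

\begin{definition}[\cite{goel}]\label{def:lc}
The RBM $(J,h,g)$ is $(\alpha,\lambda)$-locally consistent if:
\begin{itemize}
\item each column of $J$ is entrywise non-negative or entrywise non-positive;
\item each non-zero entry of $J$ has absolute value at least $\alpha$;
\item $\sum_k|J_{ik}|+|h_i|\le\lambda$ for all $i\in V_{obs}$, and $\sum_i|J_{ik}|+|g_k|\le\lambda$ for all $k\in V_{lat}$.
\end{itemize}
\end{definition}

\begin{definition}
In the \emph{$r$-sample model} the matrix $J$ is fixed and there are $M$ rounds. In round $t$ an adversary, who has seen all earlier rounds, chooses fields such that $(J,h^t,g^t)$ is $(\alpha,\lambda)$-locally consistent. The learner receives $r$ independent samples of the observed variables of this RBM, and does not see the fields.
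\end{definition}

The two-hop neighborhood $N_2(u)$ consists of the observed nodes $v\ne u$ that share a latent neighbor with $u$. It is the Markov blanket of $u$ in every round \cite{goel}, and our goal is to recover it. The learner knows $\alpha\le\lambda$ and an integer $d\ge1$ with $|N_2(u)|\le d$ for all $u$. The choice $d=\lfloor\lambda^2/\alpha^2\rfloor$ is always valid. Throughout,
\begin{equation}\label{eq:T}
\tau=\frac{\alpha^2}{2\cosh^6\lambda},\qquad T=\min\big\{16\,d\cosh^6\lambda,\ \ 64\,d^2\ln(16/\tau)\big\}.
\end{equation}
For two samples $X,X'$ we write $\sigma=(X-X')/2\in\{0,\pm1\}^n$. We use two classical facts about Ising models with non-negative couplings on a finite graph.
\begin{itemize}
\item \emph{FKG inequality} \cite{fkg}. For any external fields, two increasing functions of the spins have non-negative covariance.
\item \emph{Edwards--Sokal coupling} \cite{es}. If the fields are zero, the spins can be coupled with a random partition of the nodes into connected sets, called clusters. Given the partition, the spins are constant on each cluster, and the clusters have independent uniform signs.
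\end{itemize}

\paragraph{Remark.} Negating a column of $J$ together with the corresponding entry of $g$ preserves the law of $X$. In Sections \ref{sec:cov} and \ref{sec:alg} we therefore take $J\ge0$.

\section{Paired Covariance}\label{sec:cov}
In this section the fields are drawn from an arbitrary distribution over the settings allowed by Definition \ref{def:lc}. Given the fields, $X$ and $X'$ are independent samples. Fix an observed node $u$ and a set $S\subseteq V_{obs}\setminus\{u\}$. Write $N=N_2(u)$ and $U=V_{obs}\setminus(S\cup\{u\})$. Let $\pi$ be either a probability vector on $U$ or the zero vector, and define
\[
K=\one[\sigma_S=0]\,\exp\Big(-T\sum_{w\in U}\pi_w\sigma_w^2\Big),\qquad \E_K[\,\cdot\,]=\frac{\E[K\,\cdot\,]}{\E[K]}.
\]
The \emph{paired covariance} of $u$ and $v\in U$ is
\[
q_{S,\pi}(v)=\E_K[\sigma_u\sigma_v].
\]
For $v\in N$ put $\kappa_v=\sum_kJ_{uk}J_{vk}\ge\alpha^2$ and $\gamma_v=\kappa_v/(2\cosh^6\lambda)\ge\tau$.

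The weight $K$ amounts to requiring agreement on a random set. Let $A$ consist of $S$ together with each $w\in U$ independently with probability $1-e^{-T\pi_w}$. Then
\begin{equation}\label{eq:A}
K=\E_A\one[\sigma_A=0],\qquad \E|A|\le|S|+T.
\end{equation}
Moreover, if $X,X'$ are independent with law $p$ and $\Delta F=(F(X)-F(X'))/2$, then
\begin{equation}\label{eq:pair}
\E\big[\Delta F_1\,\Delta F_2\,\one[\sigma_A=0]\big]=\frac12\sum_{x_A}p(x_A)^2\,\cov_p(F_1,F_2\mid x_A).
\end{equation}

We first record a form of the covariance bound of \cite{goel} that keeps track of $\kappa_v$. For given fields, let $f(x)=\E[X_u\mid X_{-u}=x_{-u}]$. Note that $f$ depends on the fields.

\begin{lemma}\label{lem:pos}
The vector $q=q_{S,\pi}$ has the following properties.
\begin{enumerate}
\item[(a)] $0\le q(v)\le1$ for all $v\in U$, and $q=0$ if $N\subseteq S$.
\item[(b)] $q(v)\ge\gamma_ve^{-T\pi_v}$ for all $v\in N\setminus S$.
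\item[(c)] $\E_K[(\Delta f)^2]\le\sum_{v\in N\setminus S}\kappa_v\,q(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the fields and put $z_k=g_k+\sum_{w\ne u}J_{wk}x_w$. Summing out $Y$ gives
\[
f(x)=\tanh\Big(h_u+\frac12\sum_k\int_{-J_{uk}}^{J_{uk}}\tanh(z_k+y)\,dy\Big),
\]
which depends only on $x_N$. On the solid cube $[-1,1]^{n-1}$, every argument of $\tanh$ in this formula lies in $[-\lambda,\lambda]$. Hence
\[
\kappa_v\cosh^{-4}\lambda\le\partial_vf\le\kappa_v\qquad(v\in N).
\]
So the functions $f$, $f-\kappa_vx_v\cosh^{-4}\lambda$ and $\sum_{v\in N}\kappa_vx_v-f$ are all increasing.

Condition on $X_A=x_A$, where $u\notin A$. The FKG inequality still applies, and $\cov(X_u,X_v\mid x_A)=\cov(f,X_v\mid x_A)$ for $v\ne u$. This covariance is non-negative, and it vanishes if $N\subseteq A$. For $v\notin A$, the mean of $X_v$ given all other spins is at most $\tanh\lambda$ in absolute value, so $\var(X_v\mid x_A)\ge\cosh^{-2}\lambda$. Two more applications of FKG give
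\begin{align}
\cov(X_u,X_v\mid x_A)&\ge\kappa_v\cosh^{-4}\lambda\cdot\var(X_v\mid x_A)\ge2\gamma_v\qquad(v\in N\setminus A),\label{eq:low}\\
\var(f\mid x_A)&\le\sum_{v\in N}\kappa_v\,\cov(X_u,X_v\mid x_A).\label{eq:var}
\end{align}
Now apply \eqref{eq:pair} and average over $A$ and the fields. This proves (a), and \eqref{eq:var} gives (c). From \eqref{eq:low} we get
\[
\E[K\sigma_u\sigma_v]\ge\gamma_v\,\E\,\E_A\one[v\notin A,\ \sigma_A=0]=\gamma_v\,e^{-T\pi_v}\,\E\big[Ke^{T\pi_v\sigma_v^2}\big]\ge\gamma_v\,e^{-T\pi_v}\,\E[K],
\]
which is (b).
\end{proof}

The next lemma takes the place of the entropy argument. It uses no property of RBMs.

\begin{lemma}\label{lem:pin}
Let $\pi$ be a probability vector on $U$ and let $L=\sum_w\pi_w\sigma_w$. If the law of $(X,X')$ is any mixture of laws $p\otimes p$, where each $p$ is a distribution on $\{\pm1\}^n$, then
\[
\E_K\big[e^{\beta TL}\big]\le e^{\beta^2T/4}\quad\text{for all }|\beta|\le1,\qquad\text{and}\qquad\E_K[L^2]\le\frac1{2T}.
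\]
\end{lemma}
\begin{proof}
The first claim reads $\E[Ke^{\beta TL}]\le e^{\beta^2T/4}\E[K]$. Both sides are linear in the law of the pair, so it suffices to treat a single $p$. Sum out all coordinates outside $S\cup\mathrm{supp}(\pi)$.

Consider $w\in\mathrm{supp}(\pi)$, and put $t=T\pi_w$ and $\rho=e^{-t}$. As a matrix indexed by $(x_w,x'_w)$, the factor $\exp(-t\sigma_w^2+\beta t\sigma_w)$ is
\[
k_{w,\beta}=\begin{pmatrix}1&\rho e^{\beta t}\\ \rho e^{-\beta t}&1\end{pmatrix}.
\]
Its determinant does not depend on $\beta$, and $k_{w,0}$ is positive definite. Thus $B_w=k_{w,0}^{-1/2}k_{w,\beta}k_{w,0}^{-1/2}$ has determinant $1$, and its singular values are $e^{\pm y}$ for some $y\ge0$. In the orthonormal basis $(1,\pm1)/\sqrt2$ we have, for some real $b$,
\[
B_w=\begin{pmatrix}b_1&-b\\ b&b_2\end{pmatrix},\qquad b_1=\frac{1+\rho\cosh\beta t}{1+\rho},\qquad b_2=\frac{1-\rho\cosh\beta t}{1-\rho}.
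\]
Hence $(e^y-e^{-y})^2=\|B_w\|_F^2-2\det B_w=(b_1-b_2)^2$, and
\[
2y\le2\sinh y=\frac{\cosh\beta t-1}{\sinh t}\le\beta^2\,\frac{\cosh t-1}{\sinh t}=\beta^2\tanh\frac t2\le\frac{\beta^2t}2 .
\]
So $\|B_w\|\le e^{\beta^2T\pi_w/4}$. For $w\in S$ let $k_{w,\beta}$ and $B_w$ be the identity matrix, which represents $\one[\sigma_w=0]$. With $z=(\bigotimes_wk_{w,0}^{1/2})\,p$ we obtain
\[
\E[Ke^{\beta TL}]=z^T\Big(\bigotimes_wB_w\Big)z\le e^{\beta^2T/4}\|z\|^2=e^{\beta^2T/4}\,\E[K].
\]
Averaging the bounds for $\beta$ and $-\beta$ gives $1+\beta^2T^2\E_K[L^2]/2\le e^{\beta^2T/4}$. The second claim follows on letting $\beta\to0$.
\end{proof}

We can now prove the key property.

\begin{lemma}\label{lem:key}
Suppose that $N\not\subseteq S$. There is a probability vector $a$ on $N\setminus S$ such that, with $\gamma=\sum_va_v\gamma_v\ge\tau$, every probability vector $\pi$ on $U$ satisfies
\[
\la\pi,q_{S,\pi}\ra\le\frac{\la a,q_{S,\pi}\ra+\gamma}{8}.
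\]
\end{lemma}
\begin{proof}
Write $q=q_{S,\pi}$, so that $\la\pi,q\ra=\E_K[\sigma_uL]$. We treat the two values in \eqref{eq:T} separately.

\emph{Case $T=16d\cosh^6\lambda$.} Let $\kappa=\sum_{v\in N\setminus S}\kappa_v$ and $a_v=\kappa_v/\kappa$. Since $\sum_{v\in N\setminus S}\kappa_v^2\ge\kappa^2/d$, we have $\kappa\le2d\gamma\cosh^6\lambda=\gamma T/8$. Neither $K$ nor $L$ involves the coordinate $u$, so $\E_K[\sigma_uL]=\E_K[\Delta f\cdot L]$. By Cauchy--Schwarz, Lemma \ref{lem:pos}(c) and Lemma \ref{lem:pin},
\[
\la\pi,q\ra^2\le\frac{\kappa\,\la a,q\ra}{2T}\le\frac{\gamma\,\la a,q\ra}{16}\le\Big(\frac{\la a,q\ra+\gamma}8\Big)^2 .
\]

\emph{Case $T=64d^2\ln(16/\tau)$.} Let $a$ be uniform on $N\setminus S$. Include the latent variables $Y,Y'$ of the two samples, and condition on the fields, on $X+X'$ and on $Y+Y'$. This determines $K$ and the set $D$ of observed and latent nodes on which the samples disagree. We have
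\[
x^TJy+x'^TJy'=\tfrac12(x+x')^TJ(y+y')+\tfrac12(x-x')^TJ(y-y'),
\]
and the field terms depend only on the sums. The half-differences on $D$ therefore form a zero-field Ising model on $G[D]$ with couplings $2J$.

Take the Edwards--Sokal clusters of this model. Let $\mathcal C_u$ be the cluster of $u$, with $\mathcal C_u=\emptyset$ if $u\notin D$. Since $K$ is determined by the conditioning, the signs of the clusters remain independent and uniform under $\E_K$. Writing $\pi(\mathcal C)=\sum_{w\in\mathcal C\cap U}\pi_w$, we get
\[
q(v)={\Pr}_K[v\in\mathcal C_u],\qquad
\E_K[e^{\beta TL}]=\E_K\prod_{\mathcal C}\cosh\big(\beta T\pi(\mathcal C)\big)\ge\frac12\,\E_K\big[e^{\beta T\pi(\mathcal C_u)}\big].
\]
Let $z=1/(8d)$. Lemma \ref{lem:pin} with $\beta=2z$ and Markov's inequality give
\[
{\Pr}_K[\pi(\mathcal C_u)>z]\le2e^{-Tz^2}=\tau/8.
\]
If $\pi(\mathcal C_u)>0$, then $\mathcal C_u$ contains a simple path from $u$ to another observed node. The third node of this path lies in $N$. It is not in $S$, because $K>0$ forces $D\cap S=\emptyset$. Therefore
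\[
\la\pi,q\ra=\E_K[\pi(\mathcal C_u)]\le z\,{\Pr}_K[\pi(\mathcal C_u)>0]+\frac\tau8\le z\sum_{v\in N\setminus S}q(v)+\frac\tau8\le\frac{\la a,q\ra+\gamma}8.\qedhere
\]
\end{proof}

\section{Algorithm}\label{sec:alg}
Let $\hat q_{S,\pi}$ be defined like $q_{S,\pi}$, with $\E$ replaced by the empirical mean $\hat\E$ over the $M$ pairs. Algorithm \ref{algo:main} searches over sets $S$ in order of size. If $S$ misses a neighbor of $u$, multiplicative weights proposes fewer than $T$ nodes, at least one of which is a missing neighbor. The algorithm reports failure if the queue empties or a denominator $\hat\E[K]$ vanishes.

\begin{algorithm}[ht]
\caption{\textsc{LearnFromPairs}}\label{algo:main}
\textbf{Input} $M$ pairs of samples, parameters $\alpha,\lambda,d$, observed node $u$\\
\textbf{Output} The set $N_2(u)$
\begin{algorithmic}[1]
\STATE Set $R:=\lceil40\ln(n)/\tau\rceil$ and start a first-in first-out queue containing $\emptyset$
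\WHILE{the queue is not empty}
\STATE Remove its first set $S$, and let $U:=V_{obs}\setminus(S\cup\{u\})$
\STATE \emph{Test:} if $\hat q_{S,0}(v)<\tau/2$ for all $v\in U$, return $S$
\IF{$|S|<d$}
\STATE Let $\pi^1$ be uniform on $U$
\FOR{$j=1,\dots,R$}
\STATE $b^j:=\max\{\hat q_{S,\pi^j},0\}$ and $\pi^{j+1}_v:=\pi^j_v\,(1+b^j(v))/(1+\la\pi^j,b^j\ra)$ for $v\in U$
\ENDFOR
\STATE Add $S\cup\{v\}$ to the queue for each $v$ with $\bar\pi_v:=\frac1R\sum_{j=1}^R\pi^j_v>1/T$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ for which the following holds in the two-sample model. Let $\tau,T$ be as in \eqref{eq:T}, and suppose that
\[
M\ge C_0\,\frac{4^d\,e^{2T}}{\tau^2}\,\big((d+T)\ln(2n)+\ln(1/\zeta)\big).
\]
Then, against every adversary, with probability at least $1-\zeta$ Algorithm \ref{algo:main} returns $N_2(u)$ for every observed node $u$. It takes $O(T^d\tau^{-1}Mn\log n)$ operations per node.
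\end{theorem}
\begin{proof}
We apply Section \ref{sec:cov} to the uniform distribution on the $M$ settings that the adversary actually chose. This distribution is random, but the lemmas hold for each of its realizations. We show in turn that the estimates are accurate, that each incomplete set is extended by a true neighbor, and that the first set to pass the test is $N=N_2(u)$.

\paragraph{Closeness of Estimates.} The following bound is uniform in $S$ and $\pi$, so the algorithm may reuse its data. It is proved in the appendix.

\begin{lemma}\label{lem:close}
For $M$ as in Theorem \ref{thm:main}, with probability at least $1-\zeta$ we have $|\hat q_{S,\pi}(v)-q_{S,\pi}(v)|\le\tau/40$ simultaneously for all $u$, all $S$ with $|S|\le d$, all $\pi$ and all $v\in U$.
\end{lemma}

Assume this event. Since $q\ge0$, the vector $b^j\in[0,1]^U$ is also within $\tau/40$ of $q^j:=q_{S,\pi^j}$ in every coordinate.

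\paragraph{Finding a Neighbor.} Suppose that the inner loop is run on a set $S$ with $N\not\subseteq S$, and take $a$ and $\gamma$ from Lemma \ref{lem:key}. We claim that $\bar\pi_v>1/T$ for some $v\in N\setminus S$. On $[0,1]$ we have $2z/3\le\ln(1+z)\le z$, so every $v\in U$ satisfies
\[
0\ge\ln\pi_v^{R+1}\ge-\ln n+\sum_{j=1}^R\Big(\frac23\,b^j(v)-\la\pi^j,b^j\ra\Big).
\]
Let $Q=\frac1R\sum_j\la a,q^j\ra$. Average the last inequality with the weights $a_v$, divide by $R$, and use Lemma \ref{lem:key} together with $\tau\le\gamma$. This gives
\[
\frac23\Big(Q-\frac\gamma{40}\Big)-\frac{Q+\gamma}8-\frac\gamma{40}\le\frac{\ln n}R\le\frac\gamma{40},
\]
that is, $Q\le\frac{23}{65}\gamma<\gamma/e$. On the other hand, Lemma \ref{lem:pos}(b) and Jensen's inequality give
\[
Q\ge\sum_{v\in N\setminus S}a_v\gamma_v\,e^{-T\bar\pi_v}.
\]
If $\bar\pi_v\le1/T$ for all $v\in N\setminus S$, the right side would be at least $\gamma/e$. This proves the claim.

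\paragraph{Recovery of the Neighborhood.} By Lemma \ref{lem:pos} with $\pi=0$, a set passes the test exactly when it contains $N$. By the claim, each proper subset of $N$ that is removed from the queue adds a larger subset of $N$ to it. Sets are removed in order of size. The first set to pass the test thus has size at most $|N|$, and so it equals $N$.

\paragraph{Running Time.} Since $\bar\pi$ is a probability vector, each set adds fewer than $T$ others. At most $2T^d$ sets are therefore examined. Each needs at most $R+1$ vectors $\hat q$, and each vector takes $O(Mn)$ operations.
\end{proof}

\paragraph{Remark.} With $T=64d^2\ln(16/\tau)$, the theorem also holds if the adversary changes the \emph{weights} in each round, keeping the graph and Definition \ref{def:lc}. Indeed, Lemma \ref{lem:pos}(a,b) then holds with $\tau$ in place of $\gamma_v$, and the second case of Lemma \ref{lem:key} is unchanged.

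\section{Hardness of Learning with Changing Fields}
We now show that Theorem \ref{thm:main} needs its second sample, its sign condition and its exponential dependence on $d$.

\paragraph{One Sample.} Given $Y=y$, the observed spins of an RBM are independent with fields $h+Jy$, and these fields are bounded by $\lambda$. An adversary with the empty graph can draw $y$ from its marginal law and use these fields. In the one-sample model, every RBM is therefore indistinguishable from the empty graph.

\paragraph{General Signs.} For fixed fields, local consistency is needed only for computational efficiency. Here it also decides what is identifiable. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:four}
Drop the sign condition from Definition \ref{def:lc}, and let the fields be i.i.d.\ across rounds. There is a model with two observed nodes that are dependent in every round, but whose rounds for $r\le3$ have the same law as those of a model with $J=0$. For $r=4$, in every model, the law of a round determines whether $X_u$ and $X_v$ are conditionally independent given the other observed variables for almost every setting of the fields.
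\end{lemma}

\paragraph{The Number of Pairs.} Our main lower bound is information-theoretic.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$, $n\ge d^3$, $0<\alpha\le d^{-3}$ and $\lambda=1$. Any algorithm that recovers all two-hop neighborhoods with probability at least $2/3$ in the two-sample model needs
\[
M\ge c\,e^{cd}\,\alpha^{-4}\ln n .
\]
This holds even if $J\ge0$, all latent degrees are at most two, and the fields are i.i.d.\ across rounds.
\end{theorem}
\begin{proof}
We build two gadgets that differ in one two-hop edge but whose pairs have almost the same law. A latent node with field $g$ and weight $w$ to two spins $x,y\in\{\pm1\}$ contributes
\begin{equation}\label{eq:unit}
\ln\cosh(g+w(x+y))=\mathrm{const}+\Gamma(w,g)\,xy+\Lambda(w,g)\,(x+y)
\end{equation}
to the observed log-density. Evaluating at the four points gives
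\[
\Gamma(w,g)=\frac14\ln\Big(1+\frac{\sinh^22w}{\cosh^2g}\Big),\qquad|\Lambda(w,g)|=\frac14\Big|\ln\frac{\cosh(g+2w)}{\cosh(g-2w)}\Big|\le w.
\]

\paragraph{The Gadgets.} Let $\ell=d-1$ and $w=1/(4\ell)$. The observed nodes are $u,v,1,\dots,\ell$. For each $i\le\ell$, one latent node joins $u$ to $i$ and another joins $v$ to $i$, with all weights equal to $w$. This is gadget $0$. Gadget $1$ has one more latent node, with field $0$ and weight $\alpha$ to each of $u$ and $v$. Put $C=\Gamma(\alpha,0)=\frac12\ln\cosh2\alpha\le\alpha^2$.

Write $\Gamma(w,0)=\Gamma_0+\epsilon$ and $\Gamma(w,1/2)=\Gamma_0-\epsilon$, so that $\epsilon=\Theta(\ell^{-2})$. A setting of the fields is indexed by a vector $\omega$ of signs $\xi_u,\xi_v$ and $\xi_i,\xi'_i,\eta_i,\eta'_i$ for $i\le\ell$. Choose each of the $2\ell$ latent fields in $\{0,1/2\}$, and use the observed fields to cancel the terms $\Lambda$. In this way gadget $b\in\{0,1\}$ realizes the law $Z_{b,\omega}^{-1}\exp(H_\omega(x)+bCx_ux_v)$, where
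\[
H_\omega(x)=\frac{\xi_ux_u+\xi_vx_v}4+\sum_{i=1}^\ell\Big(\frac{\xi_i+\xi_i'}4\,x_i+(\Gamma_0+\epsilon\eta_i)x_ux_i+(\Gamma_0+\epsilon\eta'_i)x_vx_i\Big).
\]
The total absolute weight and field is at most $2\ell w+\alpha+1/4$ at $u$ and $v$, and at most $4w+1/2$ at every other node. For large $d$, all these RBMs are $(\alpha,1)$-locally consistent and have two-hop degree at most $d$.

\paragraph{The Law of a Pair.} In gadget $b$ we draw $\omega$ with probability proportional to $D_b(\omega)Z_{b,\omega}^2$, for a positive function $D_b$ chosen below. For a pair $(x,x')$ let $\bar x=(x+x')/2$ and
\[
s=\tfrac12(x_ux_v+x'_ux'_v)=\bar x_u\bar x_v+\sigma_u\sigma_v\in\{0,\pm1\}.
\]
Let $B(x,x')=\sum_\omega e^{H_\omega(x)+H_\omega(x')}$, and let $\la\cdot\ra$ denote the average over $\omega$ with weights $e^{H_\omega(x)+H_\omega(x')}/B(x,x')$. The pair has law
\begin{equation}\label{eq:law}
P_b(x,x')\propto B(x,x')\,G_b(x,x'),\qquad G_b=e^{2bCs}\la D_b\ra .
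\end{equation}
Under $\la\cdot\ra$ all the signs are independent. With $\theta=\tanh^2(1/2)$,
\[
\la\xi_u\xi_v\ra=\theta\,\bar x_u\bar x_v,\qquad\la\xi_i\xi'_i\ra=\theta\,\bar x_i^2,\qquad\la\eta_i\eta'_i\ra=\tanh^2(2\epsilon)\,\big(\bar x_u\bar x_v\bar x_i^2+\sigma_u\sigma_v\sigma_i^2\big).
\]
The last identity uses $\la\eta_i\ra=\tanh(2\epsilon)(\bar x_u\bar x_i+\sigma_u\sigma_i)$, the same formula for $\eta_i'$ with $v$ in place of $u$, and $\bar x_i\sigma_i=0$. Let $\delta=\theta/(1+\theta)$ and define
\[
\Psi_i=\frac{\eta_i\eta'_i}{\tanh^2(2\epsilon)}+\frac{\xi_u\xi_v}\theta\Big(1-\frac{2\xi_i\xi'_i}\theta\Big),\qquad\Phi_j=\prod_{i\le j}\frac{1+\xi_i\xi'_i}{1+\theta},\qquad W_j=\prod_{i\le j}(1-\delta\sigma_i^2).
\]
Since $\bar x_i^2=1-\sigma_i^2$, we have $\la\Psi_i\ra=s\sigma_i^2$ and $\la\Phi_j\ra=W_j$. The functions $\Phi_{i-1}$ and $\Psi_i$ involve disjoint sets of signs, so
\begin{equation}\label{eq:tele}
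\delta\,\la\Phi_{i-1}\Psi_i\ra=s\,(W_{i-1}-W_i).
\end{equation}

\paragraph{Hiding the Edge.} Put $\mu=\tanh C\le\alpha^2$ and choose
\[
D_b=\sum_{i=1}^\ell\Phi_{i-1}\big(1+(-1)^b\mu\,\delta\,i\,\Psi_i\big).
\]
We have $|\mu\delta i\Psi_i|=O(\alpha^2\ell^5)\le1/2$ for large $d$. As $\Phi_j\ge0$ and $\Phi_0=1$, it follows that $D_b\ge1/2$. Let $V=\sum_{i=1}^\ell W_{i-1}$. By \eqref{eq:tele} and summation by parts,
\[
\la D_b\ra=V+(-1)^b\mu s\,(V-\ell W_\ell).
\]
For $s\in\{0,\pm1\}$ we have $e^{2Cs}(1-\mu s)=1+\mu s$. Therefore
\[
G_0=(1+\mu s)V-\mu s\ell W_\ell,\qquad G_1=(1+\mu s)V+e^{2Cs}\mu s\ell W_\ell .
\]
The main terms agree. Since $G_0\ge1/2$, we can write $G_1/G_0=1+\rho$ with $|\rho|\le6\alpha^2\ell W_\ell\le1/2$. By \eqref{eq:law} and $W_\ell^2\le W_\ell$,
\[
\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)=\frac{\var_{P_0}(\rho)}{(1+\E_{P_0}\rho)^2}\le144\,\alpha^4\ell^2\,\E_{P_0}[W_\ell].
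\]
Condition on $\omega$ and on the values of both samples at $u$ and $v$. The remaining $2\ell$ spins are then independent, with means in $[-\tanh1,\tanh1]$. So the events $\sigma_i\ne0$ are independent, and each has probability at least $(1-\tanh^21)/2>1/5$. Hence
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_1\|P_0)\le144\,\alpha^4\ell^2\,(1-\delta/5)^\ell .
\end{equation}

\paragraph{Many Gadgets.} Place $k=\lfloor n/(d+1)\rfloor\ge\sqrt n$ disjoint gadgets with independent fields, and leave the other nodes isolated. Let one uniformly random gadget have type $1$ and the rest type $0$. Recovering the two-hop neighborhoods identifies this gadget. By comparison with the model in which all gadgets have type $0$, the mutual information between its index and the data is at most $M\cdot\mathrm{KL}(P_1\|P_0)$. By Fano's inequality, this information must be at least $\frac23\ln k-\ln2$. The theorem follows from \eqref{eq:kl}.
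\end{proof}

\paragraph{Remark.} For each fixed setting of the fields, the observed law above is an Ising model of constant width whose non-zero couplings are $\Omega(\alpha^2)$. Its graph can be learned from $\mathrm{poly}(1/\alpha)\log n$ samples \cite{km}. With changing fields, Theorems \ref{thm:main} and \ref{thm:lower} show that the optimal number of pairs is $2^{\Theta(d)}\alpha^{-4}\log n$ for every fixed $\lambda\ge1$, in the range of $d,n,\alpha$ covered by Theorem \ref{thm:lower}.

\section{Conclusions and Open Problems}
The structure of a locally consistent RBM can be learned in nearly quadratic time as long as each setting of its fields lasts for two samples. Changing fields leave the logarithmic dependence of the sample size on $n$ intact, and they force an exponential dependence on the degree. Two questions remain. When $\lambda$ grows with $d$, the exponent in our upper bound can be as large as $d^2\log(1/\tau)$, while the exponent in our lower bound is linear in $d$. Also, the lower bound is specific to pairs, and we do not know whether a larger constant number of samples per setting allows a polynomial dependence on $d$.

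\appendix
\section{Omitted Proofs}
\begin{proof}[Proof of Lemma \ref{lem:close}]
Consider the statistics $\one[\sigma_A=0]$ and $\sigma_u\sigma_v\one[\sigma_A=0]$, for $A\subseteq V_{obs}$ and $u\ne v$. At most $n^{j+2}$ of them have $|A|=j$. Each such statistic $\phi$ takes values in $[-1,1]$. Recall that $\E$ averages over the settings that the adversary chose. Thus $M(\hat\E\phi-\E\phi)$ is a sum of $M$ martingale differences, each confined, given the past and the current fields, to an interval of length $2$. The Azuma--Hoeffding inequality gives $\Pr[|\hat\E\phi-\E\phi|>\epsilon]\le2e^{-M\epsilon^2/2}$. Put
\[
\epsilon(j)=\sqrt{\frac{2\big((j+3)\ln(2n)+\ln(1/\zeta)\big)}M}.
\]
Except with probability $\sum_{j\ge0}2n^{j+2}(2n)^{-j-3}\zeta\le\zeta$, every statistic has error at most $\epsilon(|A|)$.

Assume this event. The function $\epsilon(\cdot)$ is concave and increasing. By \eqref{eq:A} and Jensen's inequality, both $\hat\E[K]$ and $\hat\E[K\sigma_u\sigma_v]$ have error at most $\epsilon^*=\epsilon(d+T)$, for all $|S|\le d$ and all $\pi$. Two independent samples from one distribution agree on $S$ with probability at least $2^{-|S|}$, so $\E[K]\ge k_0:=2^{-d}e^{-T}$. For large enough $C_0$ we have $\epsilon^*\le k_0\tau/160$. Then $\hat\E[K]\ge k_0/2$, and
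\[
|\hat q(v)-q(v)|=\frac{\big|\hat\E[K\sigma_u\sigma_v]-q(v)\hat\E[K]\big|}{\hat\E[K]}\le\frac{2\epsilon^*}{k_0/2}\le\frac\tau{40}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:four}]
Take $\alpha=w=1/8$ and $\lambda=1$. Let two latent nodes have weights $(w,w)$ and $(w,-w)$ to the observed nodes $u,v$. By \eqref{eq:unit}, the coefficient of $x_ux_v$ in the log-density is $\Gamma(w,g_1)-\Gamma(w,g_2)$. For every small $C>0$, this coefficient can be made equal to $C$ or to $-C$ with $g_1,g_2\in[0,1/2]$. So admissible fields realize all the laws
\[
Z_{\pm,b}^{-1}\exp(\pm Cx_ux_v+b_ux_u+b_vx_v),\qquad b\in\{\pm\tfrac18,\pm\tfrac14\}^2,
\]
and $X_u,X_v$ are dependent under each of them.

It suffices to treat $r=3$. For samples $x^1,x^2,x^3$ let $s_u=\sum_jx^j_u$, $s_v=\sum_jx^j_v$ and $z=\sum_jx_u^jx_v^j$. Define $\psi=s_us_v$ if $|s_u|=|s_v|=1$, and $\psi=s_us_v/3$ otherwise. In the first case $z-\psi=\pm2$, and in the second $z=\psi$. Hence $\cosh(C(z-\psi))$ is a function of $(s_u,s_v)$.

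The sixteen functions $e^{b_us_u+b_vs_v}$ form a basis of the functions on $\{\pm1,\pm3\}^2$, by the Vandermonde determinant in each variable. Let $F$ be their sum. Every function close enough to $F$ has positive coefficients in this basis. For small $C$ this applies to $Fe^{\mp C\psi}$, whose coefficients we call $c_{\pm,b}$. Choose the setting $(\pm,b)$ with probability proportional to $c_{\pm,b}Z_{\pm,b}^3$. The law of the three samples is then proportional to
\[
Fe^{-C\psi}e^{Cz}+Fe^{C\psi}e^{-Cz}=2F\cosh(C(z-\psi)).
\]
This is a function of $(s_u,s_v)$ close to $2F$, so its coefficients are positive too. It is therefore proportional to the law of three samples from a model with $J=0$ and a random field $b$.

For the second claim, let $p$ be the observed law under given fields. The variables $X_u$ and $X_v$ are conditionally independent given the others exactly when
\[
\sum_{y\in\{\pm1\}^{n-2}}\big(p(+,+,y)\,p(-,-,y)-p(+,-,y)\,p(-,+,y)\big)^2=0,
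\]
where the first two arguments are the values at $u$ and $v$. The left side is a non-negative homogeneous polynomial of degree four in $p$. Its mean over the fields is thus determined by $\E[p^{\otimes4}]$, the law of a round. This mean is zero exactly when conditional independence holds for almost every setting.
\end{proof}
\end{document}
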